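# Neuronal Capacity at Finite Synaptic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a neural architecture is the logarithm of the number of functions it computes. We study it when each weight is restricted to $q$ equally spaced values, lying within $O(q)$ steps of zero.

For a polynomial threshold gate with $N$ inputs and $m=o(2^N)$ weights, of any degree $1\le d<N$, the capacity is $(1+o(1))\,m\log_2\min(q,2^N/m)$. This holds for every $q\ge2$, even if the signs of the weights are prescribed. It solves the two problems, on binary and on positive weights, left open by Baldi and Vershynin.

The method also applies to deep linear threshold networks with *random* weights. Take a fixed depth, odd widths of order $n$, no biases, and $W$ weights drawn uniformly from a symmetric alphabet of even size $q$. The function computed then has entropy of order $W\min(\log_2 q,n)$. If $\log q=o(n)$, the entropy is $(1+o(1))W\log_2q$, so a typical network of this kind has no substantially shorter exact description.

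## 1 Introduction

Baldi and Vershynin [2] measure a class $A$ of Boolean functions by its capacity $\log_2|A|$. Most capacity estimates assume real weights, whereas physical synapses have limited precision and often a fixed sign. A machine with $W$ synapses of $q$ levels has capacity at most $W\log_2q$. The question is how many of these bits affect what the machine computes.

In [2] the capacity of a single linear gate is found for binary weights and for positive weights. Both cases are left open for every degree $d>1$. We prove three results.

1. **Single neurons** (Theorem 3.1). One formula gives the asymptotic capacity for all precisions, all sign patterns, and all degrees with $o(2^N)$ weights. The two open problems are its extreme cases.
2. **Typical deep networks** (Theorem 5.1). Take a fixed depth, comparable odd widths, no biases, and a symmetric alphabet of even, subexponential size. The function computed with random weights determines all but a vanishing fraction of their bits.
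3. **Other deep architectures** (Theorem 5.3). With free biases, the capacity is $(1+o(1))W\log_2 q$ whenever the depth, $\log q$ and the logarithms of the widths are small compared with the smallest width. The weights may all be positive.

The third result comes from an explicit construction. The first two come from a different way of bounding capacity. We draw the weights at random and give an observer the truth table together with a noisy copy of the weights. We show that the observer can remove almost all of the noise, at every noise level down to a cutoff. Integrating over the noise level gives the entropy of the function. The estimates involve only two inputs at a time.

## 2 Threshold Gates with Restricted Weights and Notations

Let $1\le d<N$. Let $\mathcal I$ consist of the subsets of $\{1,\dots,N\}$ of size at most $d$, or of size exactly $d$ in the homogeneous case. Put $m=|\mathcal I|$ and $\phi(x)=(x^I)_{I\in\mathcal I}$, where $x^I=\prod_{i\in I}x_i$. A polynomial threshold gate on $\{-1,1\}^N$ is

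$$f(x)=\operatorname{sign}p(x),\qquad p(x)=\langle w,\phi(x)\rangle, \tag{1}$$

with $\operatorname{sign}0=1$. We say that the weights have *$q$ levels* if

$$w_I\in a_I+\{0,1,\dots,q-1\} \tag{2}$$

for prescribed real offsets with $|a_I|\le 2q$. Rescaling all weights does not change $f$, so $q=2$, $a_I=-1/2$ gives binary weights $\pm1$. The choices $a_I=1$ and $a_I=-q$ give excitatory and inhibitory synapses. We write $C_d[N,1;q]$ for the capacity under (2).

*Random weights* are independent and uniform on their alphabets. The symbol $\mathbb E$ refers to weights and noise, while $\mathbb E_x$ and $\mathbb E_{x,y}$ average over independent uniform inputs. We set

$$\mu_x=\mathbb E\,p(x),\qquad \sigma^2=\operatorname{Var}p(x)=\frac{m(q^2-1)}{12},\qquad \rho=\frac{\langle\phi(x),\phi(y)\rangle}{m}, \tag{3}$$

and call $\rho$ the *overlap* of $x$ and $y$.

Entropy $H$ is measured in bits in the theorems, and in nats in the lemmas and proofs. The standard normal density is $\psi$. The letter $c$ denotes positive constants, and $\lesssim$ hides a constant factor. Subscripts show what a constant may depend on.

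## 3 The Capacity of Single Neurons

### 3.1 Real Weights

Zuev [19] proved that a linear gate has capacity $N^2(1+o(1))$, and Xie [18] has recently found the number of such gates asymptotically. For fixed or slowly growing degree, the capacity is $(1+o(1))N^{d+1}/d!$ [3]. Anthony [1] obtains further logarithmic asymptotics using Reed–Muller codes.

These arguments count the regions of a hyperplane arrangement through linear independence. Such a count does not say which regions meet a given grid or orthant, which is what restricted weights require.

### 3.2 Weights of Finite Precision

**Theorem 3.1** *Let $N\to\infty$. Let the degree, the number of levels $q\ge2$ and the offsets in (2) vary arbitrarily, subject to $m=o(2^N)$. In both the homogeneous and the non-homogeneous case,*

$$C_d[N,1;q]=(1+o(1))\;m\,\log_2\min\Big(q,\frac{2^N}{m}\Big). \tag{4}$$

*The entropy $H(f)$ of a gate with random weights has the same asymptotics.*

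Thus each added bit of precision gives one bit of capacity per synapse, until the precision reaches $N-\log_2m$. For linear gates, $N$ bits per weight already give the full capacity to leading order, although some gates need of the order of $N\log N$ bits per weight [11].

The condition $m=o(2^N)$ always holds for homogeneous gates. For non-homogeneous gates it means $(N/2-d)/\sqrt N\to\infty$. The theorem is proved in Section 4.

### 3.3 Binary Weights and Positive Weights

Following [2], let $BT_d[N,1]$ and $PT_d[N,1]$ count the gates with weights $\pm1$ and with positive real weights.

**Corollary 3.2** *If $m=o(2^N)$, then in both the homogeneous and the non-homogeneous case*

$$\log_2BT_d[N,1]=(1+o(1))\,m,\qquad \log_2PT_d[N,1]=(1+o(1))\,m\log_2\frac{2^N}{m}. \tag{5}$$

*For fixed $d$ these are asymptotic to $N^d/d!$ and $N^{d+1}/d!$. The second formula holds for any prescribed pattern of signs.*

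**Proof:** For the first formula take $q=2$. For the second take $q=2^N$, with $a_I=1$ or $-q$ according to the sign. Shifting one offset by $1/2$ ensures that no activation is zero. The matching upper bound for real weights is given at the start of the proof of Theorem 3.1. $\square$

## 4 Reading the Weights from the Function

Estimating weights by correlating outputs with inputs goes back to Chow's parameters [6], and is standard in one-bit compressed sensing [14]. Refinement across scales appears in [5], where the thresholds are chosen adaptively. The recovery of binary weights from random examples was studied in statistical physics [10]. In our setting the measurements are fixed, and only the weights are random.

In Sections 4.1–4.3, $\phi$ is an **arbitrary** map into $\{-1,1\}^m$, and $w$ is random as in (2).

### 4.1 From Denoising to Entropy

Let $F$ be a discrete random variable, and let $Z$ be a standard Gaussian vector in $\mathbb R^m$ independent of $(w,F)$. Put

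$$Y_s=w+sZ,\qquad e(s)=\frac1m\,\mathbb E\,\big|Z-\mathbb E[Z\mid Y_s,F]\big|^2 .$$

Let $h(s)$ be the entropy of the integer nearest to $sZ_1$. Then $h(s)\to0$ as $s\to0$, and $h(s)\le\ln(1+s)+O(1)$.

**Lemma 4.1** *For $0<s_1<s_2$,*

$$\frac{H(w\mid F)}m\le h(s_1)+\int_{s_1}^{s_2}e(s)\frac{ds}{s}+\frac{q^2}{24s_2^2}. \tag{6}$$

**Proof:** We have $H(w\mid F)=H(w\mid Y_{s_1},F)+I(w;Y_{s_1}\mid F)$. The first term is at most $mh(s_1)$, because $Y_{s_1}$ and the rounded noise determine $w$.

The theorem of Guo, Shamai and Verdú [9] states that, for a square-integrable $w$, the derivative of $I(w;\sqrt\gamma\,w+Z)$ in $\gamma$ is half the minimum mean square error of estimating $w$. Applied conditionally on $F$, with $\gamma=s^{-2}$, it gives

$$I(w;Y_{s_1}\mid F)=I(w;Y_{s_2}\mid F)+m\int_{s_1}^{s_2}e(s)\frac{ds}s .$$

Finally, the Gaussian channel bound gives $I(w;Y_{s_2}\mid F)\le\sigma^2/(2s_2^2)$. $\square$

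The errors of our estimators are computed with the following identity, valid for any square-integrable random function $u$:

$$\frac1m\,\mathbb E\,\big|\sqrt m\;\mathbb E_x\,u(x)\phi(x)\big|^2=m\,\mathbb E_{x,y}\big[\rho\;\mathbb E\,u(x)u(y)\big]. \tag{7}$$

### 4.2 The Activations at Two Inputs

The activation $p(x)$ lies in a coset $L_x$ of $\mathbb Z$. Split the coordinates according to whether $\phi(x)$ and $\phi(y)$ agree. This gives

$$p(x)=\mu_x+U+U',\qquad p(y)=\mu_y+U-U', \tag{8}$$

where $U$ and $U'$ are independent sums of $k=(1+\rho)m/2$ and $l=(1-\rho)m/2$ centered weights.

**Lemma 4.2** *The following hold uniformly in $q$.*

*(i) For $m\ge1$ and $j\in L_x$,*
$$\mathbb P(p(x)=j)=\sigma^{-1}\big[\psi((j-\mu_x)/\sigma)+O(1/m)\big].$$

*(ii) Let $m$ be large and $|\rho|\le1/2$. Let $a:\mathbb R\to\mathbb R$ have total variation at most $V$. Suppose that on every coset $L$ of $\mathbb Z$ it is absolutely summable, with $|\sum_{j\in L}a(j)e^{-iuj}|\le D(1+\sigma|u|)$ for all $u$. Then*

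$$\big|\operatorname{Cov}\big(a(p(x)),a(p(y))\big)\big|\lesssim\sigma^{-2}\big[D^2(|\rho|+1/m)+V^2\big].$$

**Proof:** A centered weight has characteristic function $\chi(t)=\sin(qt/2)/(q\sin(t/2))$. We claim that

$$|\chi(t)|\le(1+cq^2t^2)^{-1/2}\qquad(|t|\le\pi). \tag{9}$$

For $q|t|\ge2\pi$ this follows from $|\chi(t)|\le\pi/(q|t|)$. For $q|t|\le2\pi$, note that two independent copies of a weight differ by an amount in $[q/4,q/2]$ with probability at least $c$. Hence $1-\chi(t)^2\ge cq^2t^2$, and (9) follows.

When $q|t|$ is below a small constant, we also have

$$\ln\chi(t)=-\frac{\sigma^2t^2}{2m}+O(q^4t^4). \tag{10}$$

(i) For bounded $m$, use $\mathbb P(p(x)=j)\le1/q$. For large $m$ and $|t|\le\pi$,

$$|\chi(t)^m-e^{-\sigma^2t^2/2}|\lesssim m^{-1}(\sigma t)^4(1+cq^2t^2)^{-m/2}.$$

This follows from (9) and (10) where (10) applies. Elsewhere it follows from (9), since $(\sigma t)^4/m\ge c$ there. Fourier inversion gives (i).

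(ii) Let $\hat a_x(u)=\sum_{j\in L_x}a(j)e^{-iu(j-\mu_x)}$. The covariance equals

$$\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\hat a_x(u)\,\hat a_y(v)\,\big[\chi(u+v)^k\chi(u-v)^l-\chi(u)^m\chi(v)^m\big]\,du\,dv .$$

Write $r^2=u^2+v^2$ and split the square into three parts.

On $|u|+|v|\le\pi$, since $k,l\ge m/4$, both products in the bracket are bounded in absolute value by

$$\Gamma(r)=(1+cq^2r^2)^{-m/8}. \tag{11}$$

For small $qr$, their logarithms differ by $O(|\rho|\sigma^2r^2+\sigma^4r^4/m)$. As in (i), the bracket is therefore $O\big((|\rho|+1/m)(1+\sigma r)^4\Gamma(r)\big)$ on this whole part. Since $\iint(1+\sigma r)^6\Gamma\lesssim\sigma^{-2}$, this gives the first term of the bound.

On $|u|,|v|\ge\pi/2$, summation by parts gives $|\hat a_x|,|\hat a_y|\le V$. By (9) and the periodicity of $|\chi|$, both products have absolute integral $O(\sigma^{-2})$. This gives the second term.

The remaining points are at distance at least $\pi/2$ from the lattice $\{u\pm v\in2\pi\mathbb Z\}$. There both products are at most $(1+cq^2)^{-m/8}\lesssim1/(m\sigma^4)$, while $|\hat a_x\hat a_y|\lesssim D^2\sigma^2$. This contribution is absorbed in the first term. $\square$

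### 4.3 A Probe for the Decision Boundary

Fix $R\ge2$ and let $m$ be large in terms of $R$. Assume that

$$1/R\le s\le Rq,\qquad 2\le\lambda\le m^{1/10}.$$

Put $\tau=s\sqrt m$ and $\delta=\tau/\sigma$, so that $3s/q\le\delta\le4s/q\le4R$. The variables $\zeta_x=\langle Z,\phi(x)\rangle/\sqrt m$ are standard normal, and $\mathbb E\zeta_x\zeta_y=\rho$. Define

$$b(t)=\sqrt2\,e^{\lambda^2}\cos(2\lambda t)\,e^{-t^2/2},\qquad b_x=b\big(\langle Y_s,\phi(x)\rangle/\tau\big)=b\big(p(x)/\tau+\zeta_x\big),$$

$$\xi_x=b_x\operatorname{sign}p(x),\qquad S_x=\mathbb E\,\xi_x\zeta_x,\qquad \Delta_x=\xi_x-\mathbb E\xi_x-S_x\zeta_x .$$

The probe $b_x$ can be computed from the noisy weights. Its oscillation cancels slowly varying terms, but it does not cancel the jump of the sign function. As a result, $\xi_x$ behaves on average like a multiple of the noise $\zeta_x$.

**Proposition 4.3** *The following hold, with constants depending only on $R$.*

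*(a) $S_x=-2\delta\,\psi(\mu_x/\sigma)+O(\delta/\lambda)$.*

*(b) If $|\rho|\le\lambda^{-2}$, then $|\mathbb E\Delta_x\Delta_y|\lesssim\delta^2\big(|\rho|/\lambda^2+\lambda^4\rho^2+\lambda^4/m\big)$.*

*(c) For every $\rho$, each of $|\mathbb E\Delta_x\Delta_y|$, $|\mathbb E\xi_x\xi_y|$ and $|\mathbb Eb_xb_y|$ is*
$$\lesssim e^{4\lambda^2}\delta^2\min\{(1-\rho^2)^{-1/2},\,1/\delta\}.$$

*(d) If $|\rho|\le\lambda^{-2}$, then $|\mathbb Eb_xb_y|\lesssim\delta^2e^{-c\lambda^2}+e^{-cm}$.*

**Proof:** A Gaussian integral gives

$$T(t):=\mathbb E\,b(t+\zeta_x)=\cos(\lambda t)\,e^{-t^2/4}.$$

Put $a_i(j)=\operatorname{sign}(j)\,T^{(i)}(j/\tau)$. The Hermite expansion of $\xi_x$ in $\zeta_x$ is $\sum_i a_i(p(x))\,\mathrm{He}_i(\zeta_x)/i!$. Hence $S_x=\mathbb E\,a_1(p(x))$, and

$$\mathbb E\Delta_x\Delta_y=\operatorname{Cov}_0+\rho\operatorname{Cov}_1+\sum_{i\ge2}\frac{\rho^i}{i!}\,\mathbb E\,a_i(p(x))a_i(p(y)), \tag{12}$$

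where $\operatorname{Cov}_i$ is the covariance of $a_i(p(x))$ and $a_i(p(y))$.

(a) The function $a_1$ has total variation $O(\lambda^2)$, and $\sum_j|a_1(j)|\lesssim\lambda\tau$. Apply Lemma 4.2(i) and replace the sum by an integral:

$$S_x=\delta\int\operatorname{sign}(t)\,T'(t)\,\psi(\delta t-\mu_x/\sigma)\,dt+O(\delta\lambda^2/\sqrt m).$$

Integration by parts turns the main term into

$$-2\delta\,\psi(\mu_x/\sigma)-\delta^2\int\cos(\lambda t)\,\operatorname{sign}(t)\,e^{-t^2/4}\,\psi'(\delta t-\mu_x/\sigma)\,dt .$$

The last integral is $O(1/\lambda)$, because the factor multiplying the cosine has bounded variation.

(b), (c) For complex $z$ we have $|T(t+z)|^2\le\exp(2\lambda|z|+|z|^2/2-t^2/4)$. Let $G$ be a complex Gaussian with $\mathbb E|G|^2=1$. Expanding $T$ in a power series gives, for $0<\theta\le1$,

$$\sum_{i\ge0}\frac{\theta^i}{i!}\,T^{(i)}(t)^2=\mathbb E\,|T(t+\sqrt\theta\,G)|^2\le4e^{4\lambda^2\theta}e^{-t^2/4}. \tag{13}$$

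By Lemma 4.2(i), a sum of $k\ge1$ centered weights has atoms of size $O(1/(q\sqrt k))$. Applying this to $U$ and $U'$ in (8), or to $p(x)$ alone, gives

$$\mathbb E\exp\Big(-\frac{p(x)^2+p(y)^2}{8\tau^2}\Big)\lesssim\delta^2\min\{(1-\rho^2)^{-1/2},\,1/\delta\}. \tag{14}$$

Cauchy–Schwarz, (13) with $\theta=1$, and (14) prove (c) for $\xi$ and $b$. The claim for $\Delta$ follows because $\mathbb E\xi_x$ and $S_x$ are $O(\delta)$.

For (b), take $\theta=\lambda^{-2}$ instead. This bounds the series in (12) by $O(\lambda^4\rho^2\delta^2)$. We bound the two covariances by Lemma 4.2(ii).

- For $a_1$, take $D=O(\lambda\tau)$ and $V=O(\lambda^2)$.
- For $a_0$, take $D=O(\tau/\lambda)$ and $V=O(\lambda)$. This value of $D$ comes from summation by parts. The partial sums of $\cos(\lambda j/\tau)$ are $O(\tau/\lambda)$, and $\operatorname{sign}(j)e^{-j^2/4\tau^2}e^{-iuj}$ has variation $O(1+\tau|u|)$.

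Since $\sigma^{-2}\le R^2\delta^2/m$, (b) follows.

(d) We have $b(t)=\int e^{u^2/2}\,\hat T(u)\,e^{iut}du$, where $\hat T(u)=(e^{-(u-\lambda)^2}+e^{-(u+\lambda)^2})/(2\sqrt\pi)$. Therefore

$$|\mathbb Eb_xb_y|\le\iint\hat T(u)\hat T(v)\,e^{-\rho uv}\,\Big|\chi\Big(\frac{u+v}\tau\Big)\Big|^k\,\Big|\chi\Big(\frac{u-v}\tau\Big)\Big|^l\,du\,dv .$$

For $|\rho|\le\lambda^{-2}$,

$$\hat T(u)\hat T(v)e^{-\rho uv}\lesssim\exp\big(-\tfrac34(|u|-\lambda)^2-\tfrac34(|v|-\lambda)^2\big). \tag{15}$$

For $r=\sqrt{u^2+v^2}\le\tau$, (11) bounds the product of the $\chi$ factors by $(1+cr^2/(\delta^2m))^{-m/8}$. This function has integral $O(\delta^2)$ over the plane, and $O(\delta^2e^{-c\lambda^2})$ over $r\ge\lambda/2$. On $r\le\lambda/2$, the bound (15) is $O(e^{-c\lambda^2})$. Finally, (15) integrates to $O(e^{-c\tau^2})=O(e^{-cm})$ over $r>\tau$. $\square$

### 4.4 Application to Polynomial Gates

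We return to $\phi(x)=(x^I)_{I\in\mathcal I}$. The monomials are orthonormal, so $m\,\mathbb E_{x,y}\rho^2=1$.

**Lemma 4.4** *Let $m=o(2^N)$ and let $N$ be large. Then $|\rho|=1$ only if $y=\pm x$, and*

$$m\,\mathbb E_{x,y}\big[|\rho|^3(1-\rho^2)^{-1/2}\,;\,|\rho|<1\big]\to0 .$$

**Proof:** We may assume $d\le N/2$, since in the homogeneous case replacing $d$ by $N-d$ preserves $|\rho|$. Let $J$ be the set where $x$ and $y$ differ, and put $\nu=\min(|J|,N-|J|)$. Then $\rho$ is the mean of $(-1)^{|I\cap J|}$ over a uniform $I\in\mathcal I$.

Given $|I|$, the variable $|I\cap J|$ is hypergeometric, with variance at least $|I|\nu/(4N)$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [17]. For a Bernoulli parameter $t$ we have $|1-2t|\le e^{-2t(1-t)}$. Hence

$$|\rho|\le\mathbb E_I\exp\big(-|I|\nu/(2N)\big). \tag{16}$$

At least half of the sets have $|I|\ge d/2$, so $1-|\rho|\ge cd/N$ when $\nu\ge1$. For $y=-x$ in the non-homogeneous case, $|\rho|=\binom{N-1}{d}/m\le1-d/N$. Thus $1-\rho^2\ge cd/N$ whenever $|\rho|<1$.

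Put $Q=m\,\mathbb E_{x,y}\rho^4$. By Cauchy–Schwarz, the pairs with $|\rho|\le1/2$ contribute $O(\sqrt Q)$ to the quantity in the lemma. The others contribute $O(Q\sqrt{N/d})$. It suffices to show that $Q\sqrt{N/d}\to0$.

Suppose $d\le N/100$. Bonami's inequality states that $\mathbb Eu^4\le9^d(\mathbb Eu^2)^2$ for a polynomial $u$ of degree at most $d$ on the cube [12]. It gives $Q\le9^d/m\le(9d/N)^d$, which is enough.

Otherwise, pass to a subsequence with $d/N\to\alpha\in[1/100,1/2]$. Then $|I|/N\to\alpha$ in probability. Given $\varepsilon>0$, (16) provides $\nu_0$ such that $|\rho|\le\varepsilon$ for $\nu>\nu_0$ and large $N$. Pairs with $|\rho|\le\varepsilon$ contribute at most $\varepsilon^2$ to $Q$. It remains to treat $\nu\le\nu_0$.

- If $\alpha<1/2$, these pairs contribute $O(N^{\nu_0}m/2^N)\to0$.
- If $\alpha=1/2$, the parity of $|I\cap J|$ is asymptotically unbiased for each fixed $\nu\ge1$, so again $|\rho|\le\varepsilon$. The pairs with $\nu=0$ contribute at most $2m/2^N\to0$. $\square$

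**Proof of Theorem 3.1:** Put $K=2^N/m$, so that $K\to\infty$. There are at most $q^m$ gates. Even with real weights the class has VC dimension at most $m$, so by Sauer's lemma it has at most $(eK)^m$ members. This proves the upper bound. Since $H(f)$ is at most the capacity, it remains to bound $H(f)$ from below.

Fix $R\ge2$, take $F=f$, and set

$$s_1=\max\{1/R,\;qK^{-1+1/R}\},\qquad s_2=Rq .$$

We claim that $e(s)\to0$ uniformly on $[s_1,s_2]$.

Fix a large $M$, and call $x$ *good* if $|\mu_x|\le M\sigma$. By orthonormality and (2), $\mathbb E_x\mu_x^2\le100\sigma^2$. So at most a fraction $100/M^2$ of the inputs are not good. Fix $\lambda$ so large that, by Proposition 4.3(a), $|S_x|\ge\delta\psi(M)$ for good $x$. The vector

$$\hat Z=\sqrt m\;\mathbb E_x\Big[\mathbf 1_{x\text{ good}}\,\frac{\xi_x-\mathbb E\xi_x}{S_x}\,\phi(x)\Big]$$

is a function of $(Y_s,f)$, whereas $Z=\sqrt m\,\mathbb E_x\zeta_x\phi(x)$. Bessel's inequality for the inputs that are not good, and (7) for the others, give

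$$e(s)\le\frac{200}{M^2}+\frac{2}{\psi(M)^2}\cdot\frac m{\delta^2}\,\mathbb E_{x,y}\big[|\rho|\,|\mathbb E\Delta_x\Delta_y|\big].$$

We bound the last factor using Proposition 4.3(b),(c) and Lemma 4.4.

- Pairs with $|\rho|\le\lambda^{-2}$ contribute $O_R(\lambda^{-2})+o(1)$.
- Pairs with $\lambda^{-2}<|\rho|<1$ contribute $o(1)$, since $|\rho|\le\lambda^4|\rho|^3$ for them.
- Pairs with $|\rho|=1$ contribute $O_{R,\lambda}(1/(K\delta))=O_{R,\lambda}(K^{-1/R})=o(1)$.

Letting $N\to\infty$, then $\lambda\to\infty$, then $M\to\infty$ proves the claim.

Let $\Lambda=\ln\min(q,K)\ge\ln2$. We have $\ln(s_2/s_1)\le\Lambda+2\ln R$ and $H(f)=m\ln q-H(w\mid f)$. Lemma 4.1 therefore yields

$$H(f)/m\ge\ln q-h(s_1)-R^{-2}-o(\Lambda).$$

If $s_1=1/R$, then $\ln q-h(s_1)\ge\Lambda-h(1/R)$. Otherwise $h(s_1)\le\ln s_1+O_R(1)$, so for large $N$

$$\ln q-h(s_1)\ge(1-1/R)\ln K-O_R(1)\ge(1-2/R)\Lambda .$$

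Since $R$ is arbitrary, $H(f)\ge(1-o(1))\,m\Lambda$. $\square$

## 5 The Capacity of Networks

### 5.1 Fully Connected Recurrent Networks

Take $N$ fully interconnected gates updated synchronously. As in [2], identify two networks if they have the same trajectory from every initial state. This happens exactly when their gates compute the same functions, so the capacity is $N$ times (4). For fixed $d$ and any $q\ge2$ it equals

$$(1+o(1))\,\frac{N^{d+1}}{d!}\,\min(\log_2q,\,N). \tag{17}$$

### 5.2 Feedforward Networks with Random Weights

Consider a fully connected architecture $[N_0,\dots,N_L,1]$ of linear threshold gates, with $L\ge1$ hidden layers and $W$ weights.

For real weights, the order of the capacity is found in [4] by means of specially designed networks. Such constructions say nothing about typical weights, and the map from weights to functions has been argued to favor simple functions strongly [16]. Generic sigmoidal networks, and many ReLU networks, can be reconstructed up to symmetries from real-valued outputs on real inputs [8, 15]. Here the inputs are Boolean, the output is one bit, and the weights may be binary.

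**Theorem 5.1** *Fix $L\ge1$ and $K_0\ge1$. Let $N_0,\dots,N_L$ be odd numbers in $[n,K_0n]$, with $n\to\infty$. Let $q\ge2$ be even, and let $F$ be the function computed with no biases and with independent uniform weights in $\{\pm1,\pm3,\dots,\pm(q-1)\}$. Then*

$$H(F)=\Theta\big(W\min(\log_2q,\,n)\big). \tag{18}$$

*If $\log q=o(n)$, then*

$$H(F)=(1+o(1))\,W\log_2q. \tag{19}$$

In the range of (19), almost every bit of a typical network is visible in its truth table. This has two consequences.

- With probability tending to one, only $q^{o(W)}$ weight assignments compute $F$. Indeed, the expected logarithm of their number is $W\log_2q-H(F)$.
- Any given family of at most $q^{(1-\varepsilon)W}$ functions contains $F$ with probability $P\to0$, because $H(F)\le1+(1-\varepsilon P)W\log_2q$. So no scheme that saves a fixed fraction of the bits can preserve the function of a typical network.

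For the proof, divide all weights by 2, so that (2) holds. Activations are then half-integers and never vanish. Constants may depend on $L$ and $K_0$.

Let $\phi_\ell(x)$ be the state of layer $\ell$, let $\rho_\ell$ be its overlap, and put $\Sigma_\ell=\mathbb E_x\phi_\ell(x)\phi_\ell(x)^{\mathsf T}$. For one neuron with $m$ inputs, put $\kappa(\rho)=\mathbb E[\operatorname{sign}p(x)\operatorname{sign}p(y)]$. Part (iii) of the next lemma uses the familiar splitting of random features into a linear part and uncorrelated noise (cf. [13]).

**Lemma 5.2**

*(i) $\kappa(\rho)=\frac2\pi\rho+O(|\rho|^3+1/m)$. In particular $|\kappa(\rho)|\lesssim|\rho|$.*

*(ii) Over random inputs and weights, $\mathbb P(|\rho_\ell|>t)\lesssim e^{-cnt^2}$ for $0\le\ell\le L$.*

*(iii) The expected number of eigenvalues of $\Sigma_\ell$ below $1/4$ is $o(n)$.*

*(iv) Let $g:\{-1,1\}^{N_\ell}\to\{-1,1\}$ be computed by the layers above $\ell$, and put $\beta_j=\mathbb E_z\,g(z)z_j$. Then*
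$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb P\big(|\beta_j|<\varepsilon/\sqrt n\big)=0 .$$

**Proof:** (i) We may assume $|\rho|\le1/2$. Change one coordinate, with weight $w_1$, from disagreement to agreement. Let $P,P'$ be the two activations without this coordinate. By the symmetry of $w_1$, the value of $\kappa$ increases by

$$2\,\mathbb P\big(|P|<|w_1|,\ |P'|<|w_1|\big).$$

The pair $(P,P')$ ranges over integer pairs whose sum has a fixed parity, and this parity alternates from one step to the next. By Lemma 4.2(i) applied to $U$ and $U'$, each such pair with $|P|,|P'|<q/2$ has probability $(1+O(\rho^2+1/m))/(\pi\sigma^2)$.

Given $w_1$, the two parities together contain $4w_1^2$ pairs with $|P|,|P'|<|w_1|$. So two consecutive steps increase $\rho$ by $4/m$ and $\kappa$ by $(1+O(\rho^2+1/m))\,8/(\pi m)$. Since $\kappa$ is odd, summing the steps proves the formula. The last claim follows because $m$ is odd, so $|\rho|\ge1/m$.

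(ii) The overlap $\rho_0$ is an average of independent unbiased signs. Given the previous layers, $\rho_\ell$ is an average of independent signs with mean $\kappa(\rho_{\ell-1})$. Apply Hoeffding's inequality and (i).

(iii) We have $\Sigma_0=\mathrm{Id}$, so let $\ell\ge1$. Define the *linearization* of a neuron $\operatorname{sign}p$ to be $\tilde p=(\mathbb E|p|/\sigma^2)\,p$. Put $\alpha=(\mathbb E|p|)^2/\sigma^2$, which tends to $2/\pi$ by the central limit theorem. By symmetry, $\mathbb E[w\operatorname{sign}p(x)]=\phi(x)\,\mathbb E|p|/m$. Hence

$$\mathbb E\big[\tilde p(y)\operatorname{sign}p(x)\big]=\mathbb E\big[\tilde p(x)\tilde p(y)\big]=\alpha\rho. \tag{20}$$

These identities remain true when the linearizations are evaluated at arbitrary real vectors.

Let $\tilde\Sigma$ be the Gram matrix of the linearizations of the neurons of layer $\ell$, and put $E=\Sigma_\ell-\tilde\Sigma-(1-\alpha)\mathrm{Id}$.

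By independence of the neurons and (20), an off-diagonal entry of $E$ has mean square $\mathbb E\,\mathbb E_{x,y}[\kappa(\rho_{\ell-1})^2-\alpha^2\rho_{\ell-1}^2]$. This is $o(1/n)$ by (i) and (ii). A diagonal entry equals $\alpha(1-w^{\mathsf T}\Sigma_{\ell-1}w/\sigma^2)$, whose mean square is $O(\mathbb E\,\mathbb E_{x,y}\rho_{\ell-1}^2)=O(1/n)$.

Thus $\mathbb E\operatorname{tr}E^2=o(n)$. Since $\tilde\Sigma$ is positive semidefinite, $E\le-1/10$ as a quadratic form on the eigenspaces of $\Sigma_\ell$ below $1/4$. Their total dimension is therefore at most $100\operatorname{tr}E^2$.

(iv) Replace each neuron of $g$ by its linearization, obtaining a linear function $\sum_j\tilde\beta_jz_j$. Let $D=L+1-\ell$. Applying (20) layer by layer shows that

$$\mathbb E\sum_j\beta_j\tilde\beta_j=\mathbb E\sum_j\tilde\beta_j^2=(2/\pi)^D+o(1).$$

Also $\sum_j\beta_j^2=\mathbb E_{z,z'}[\langle z,z'\rangle g(z)g(z')]$. Apply (i) and (ii) to the network $g$ with uniform inputs. Each layer multiplies the correlation of the overlap with $\langle z,z'\rangle$ by $2/\pi$, up to an error $O(n^{-1/2})$. Hence $\mathbb E\sum_j\beta_j^2=(2/\pi)^D+o(1)$ as well. By symmetry in $j$, $\mathbb E(\beta_j-\tilde\beta_j)^2=o(1/n)$.

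It remains to prove the claim for $\tilde\beta_j$, which we do by downward induction on $\ell$. Note that $\mathbb E|p|/\sigma^2$ is of order $1/(q\sqrt n)$. For $\ell=L$, the claim follows from $\mathbb P(|w_1|<\varepsilon q)\le4\varepsilon$.

For $\ell<L$, we have $\tilde\beta_j=(\mathbb E|p|/\sigma^2)\sum_iw_{ij}\tilde\beta_i'$, where the $\tilde\beta'_i$ are the coefficients for layer $\ell+1$. By induction and Markov's inequality, at least half of the terms exceed $\theta/n$ in absolute value, with probability close to one when $\theta$ is small. Given their absolute values, the terms have independent uniform signs.

Erdős's Littlewood–Offord inequality [7] states that a sum with at least $k$ such terms lies in a given interval of length $\theta/n$ with probability $O(k^{-1/2})$. On the event above, $|\tilde\beta_j|<\varepsilon/\sqrt n$ therefore has probability $O(\varepsilon/\theta+n^{-1/2})$. $\square$

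**Proof of Theorem 5.1:** Fix a neuron $j$ in a hidden layer $\ell$. Write $w$ for its weights, and put $m=N_{\ell-1}$, $\phi=\phi_{\ell-1}$ and $\Sigma=\Sigma_{\ell-1}$. Let $\beta\in[-1,1]$ be $\beta_j$ rounded to a multiple of $n^{-2}$.

We apply Lemma 4.1 with the side information $F^*$ consisting of $F$, $\beta$, and the weights of layers $1,\dots,\ell-1$. Fix $R\ge2$ and a sequence $0\le\omega=o(n)$. We claim that

$$e(s)\to0\quad\text{uniformly for}\quad\max\{1/R,\,qe^{-\omega}\}\le s\le Rq. \tag{21}$$

*Step 1: isolating the neuron.* Let $g(z)=\sum_J\hat g(J)z^J$ be the Fourier expansion of the upper layers. Separating the terms that contain $z_j$ gives

$$F(x)=A(x)+B(x)\operatorname{sign}p(x),\qquad|A|,|B|\le1 .$$

Condition on $g$ and on the lower layers. Then $A$ and $B$ are independent of $(w,Z)$. The other neurons of layer $\ell$ are independent and have mean zero. Hence, when $|\kappa(\rho)|\le1/2$,

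$$\big|\mathbb E(B(x)-\beta)(B(y)-\beta)\big|=\Big|(\beta_j-\beta)^2+\sum_{J\ni j,\;|J|\ge2}\hat g(J)^2\kappa(\rho)^{|J|-1}\Big|\le n^{-4}+\eta_j|\kappa(\rho)|, \tag{22}$$

where $\eta_j=\sum_{J\ni j}2^{2-|J|}\hat g(J)^2$. Parseval's identity gives $\sum_j\eta_j\le2$.

Call $g$ *good* if $|\beta|\ge1/(M\sqrt n)$ and $\eta_j\le M/n$. By Lemma 5.2(iv), symmetry in $j$ and Markov's inequality, this has probability as close to one as we wish when $M$ and $n$ are large. In Step 2 we fix a good $g$ and let constants depend on $M$ and $R$.

*Step 2: estimating $\Sigma Z$.* Use the probe with $\lambda=n^{1/20}$. By symmetry, $\mu_x=0$ and $\mathbb E\xi_x=0$, and $S_x=S$ does not depend on $\phi(x)$. Proposition 4.3(a) gives $|S|\ge c\delta$. We have

$$F(x)b_x=\beta S\zeta_x+\beta\Delta_x+(B(x)-\beta)\xi_x+A(x)b_x . \tag{23}$$

Define

$$X=\frac{\sqrt m}{\beta S}\;\mathbb E_x\,F(x)\,b_x\,\phi(x),$$

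with $X=0$ if $\beta=0$. This is a function of $(Y_s,F^*)$. The first term of (23) contributes exactly $\Sigma Z$ to $X$. We bound the other three by (7), and then average over the lower layers using Lemma 5.2(ii).

By Proposition 4.3(c), the pairs with $|\rho|>\lambda^{-2}$ contribute at most

$$n^{O(1)}e^{4\lambda^2}\big(e^{-cn/\lambda^4}+\delta^{-1}e^{-cn}\big).$$

This is $o(1)$ because $\delta^{-1}\le e^\omega$. The pairs with $|\rho|\le\lambda^{-2}$ contribute as follows.

- The term $\beta\Delta_x$ gives $O(\lambda^{-2}+\lambda^4n^{-1/2})$, by Proposition 4.3(b).
- For the term $(B-\beta)\xi_x$, recall that $|\rho|\ge1/m$. The bound (22) is $O(\beta^2|\rho|)$, and $|\mathbb E\xi_x\xi_y|=|S^2\rho+\mathbb E\Delta_x\Delta_y|\lesssim\lambda^4\delta^2|\rho|$. So this term gives $O(\lambda^4m\,\mathbb E\,\mathbb E_{x,y}|\rho|^3)=O(\lambda^4n^{-1/2})$.
- The term $Ab_x$ gives at most $n^{O(1)}(e^{-c\lambda^2}+\delta^{-2}e^{-cn})$, by Proposition 4.3(d).

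Therefore $\mathbb E|X-\Sigma Z|^2=o(m)$, uniformly over good $g$.

*Step 3: estimating $Z$.* Apply to $X$ the matrix that inverts $\Sigma$ on its eigenvalues of size at least $1/4$ and vanishes on the others. By Lemma 5.2(iii), the result estimates $Z$ with mean square error $o(m)$ when $g$ is good.

Now project this estimate onto the ball of radius $2\sqrt m$. The mean square error remains $o(m)$ for good $g$, and it is at most $10m$ for every $g$. Letting $n\to\infty$ and then $M\to\infty$ proves (21).

*Step 4: adding up.* Let $\mathbf W_\ell$ denote the weights into layer $\ell$. By the chain rule, subadditivity, and the bound $H(\beta)=O(\log n)$,

$$H(F)\ge\sum_{\ell=1}^L I(F;\mathbf W_\ell\mid\mathbf W_1,\dots,\mathbf W_{\ell-1})\ge\sum_{\text{hidden neurons}}\big[m\ln q-H(w\mid F^*)-O(\log n)\big]. \tag{24}$$

The hidden neurons carry $(1-o(1))W$ weights.

If $\ln q=o(n)$, take $\omega=\ln(Rq)$. Lemma 4.1 with $s_1=1/R$ and $s_2=Rq$ gives

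$$H(w\mid F^*)\le m\big[h(1/R)+R^{-2}+o(\ln q)\big].$$

Since $R$ is arbitrary, (24) gives the lower bound in (19). The upper bound is immediate.

The upper bound in (18) holds because a gate with $m$ inputs has capacity at most $\min(m\log_2q,m^2)$. Suppose the lower bound fails along some sequence. By (19), we may assume that $\ln q\ge cn$ and $H(F)=o(nW)$. Choose $\omega\to\infty$ with $\omega=o(n)$ and $H(F)=o(\omega W)$. Lemma 4.1 with $s_1=qe^{-\omega}$ and $s_2=2q$ gives

$$H(w\mid F^*)\le m\big(\ln q-\omega+o(\omega)\big).$$

Then (24) gives $H(F)\ge(1-o(1))\,\omega W$, a contradiction. $\square$

### 5.3 Feedforward Networks of General Shape

If biases are available and only the number of functions is wanted, the restrictions on the architecture can be relaxed. The construction adapts the filtering idea of [2, 4] to alphabets that need not contain zero, large weights or negative weights.

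**Theorem 5.3** *Consider $[N_0,\dots,N_L,1]$ with $L\ge1$, arbitrary real biases, and all weights in $a+\{0,\dots,q-1\}$, where $q\ge2$ and $-(q-1)/2\le a\le q$. Let $n=\min_\ell N_\ell\to\infty$, and suppose that $L+\log\max_\ell N_\ell+\log q=o(n)$. Then the capacity is $(1+o(1))\,W\log_2q$.*

**Proof:** Once the weights of a neuron with $m$ inputs are fixed, its activation takes $O(m^2q)$ values. So its bias adds $o(m\log q)$ bits, which gives the upper bound.

For the lower bound we use states $0$ and $1$, as the free biases allow. Every layer carries the same message of $o(n)$ bits, in a *control block* holding 200 copies of each bit and 200 copies of its complement. The number of active control neurons is constant, so the offset $a$ on their outgoing weights can be absorbed in the biases. Each neuron can therefore receive any integer linear form in the message whose coefficients are at most $100q$ in absolute value.

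In each hidden layer, one of the remaining neurons is a *relay*. The output neuron is also a relay. All other neurons, including the remaining inputs, are *storage* neurons.

On the inputs used below, at most one non-control neuron per layer is active, and it contributes at most $2q$ in absolute value to any activation. Control neurons can therefore copy the message reliably.

The message contains one enabling bit per relay, and two fields, one for even layers and one for odd layers. A field holds the binary address of a hidden storage neuron, or of none, and an integer $t\in[-4q,4q]$ in binary. The neurons behave as follows.

- A storage neuron fires exactly when its layer's field addresses it and its non-control input is at least $a+t$. A penalty of $100q$ for each wrong address bit makes this a threshold rule.
- A relay has the positive weight $a+q-1$ from every non-control neuron. It fires exactly when it is enabled and one of these neurons is active.

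The weights between storage neurons remain free, and there are $(1-o(1))W$ of them. To test the weight from neuron $i$ in layer $\ell-1$ to neuron $j$ in layer $\ell$, first activate $i$. This is done directly if $\ell=1$, and otherwise by addressing $i$ with $t=-4q$. Address $j$ with some $t\in\{0,\dots,q-1\}$, and enable only the relays above layer $\ell$.

The output is then $1$ exactly when the weight is at least $a+t$. Distinct choices of the free weights therefore give distinct functions. $\square$

## 6 Conclusion

For a polynomial threshold gate with $m=o(2^N)$ weights, the capacity per synapse is asymptotically the smaller of its precision and $N-\log_2m$. Sign constraints cost nothing to leading order. In the deep networks of Theorem 5.1, with $o(n)$ bits per weight, the full capacity is reached by weights drawn at random.

These results concern exact equality of functions, and our estimators use the entire truth table. They do not rule out approximate compression, and they do not give efficient learning algorithms.

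Three questions remain open here. The first is whether almost every binary weight vector is determined exactly by its gate. The second is whether Theorem 5.1 extends to growing depth or very unequal widths. The third is the leading constant in (18) when the precision is proportional to the width.
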